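# When Does Equalizing the Degree of Saturation Maximize Network Throughput?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze an idealized form of the split plan selection used by SCATS. Each junction pools its stop-line measurements over a window of cycles and then adopts the library plan with the smallest projected maximum degree of saturation. We assume fixed turning ratios, unlimited storage, positive minimum greens and a common clock. We prove that this rule stabilizes the network whenever some fixed choice of library plans leaves spare capacity on every lane, provided that the windows are long enough. A large constant length suffices for traffic of bounded burstiness, and a large multiple of $\log t$ suffices for light-tailed random traffic. With convex libraries and windows growing faster than $\log t$, the rule therefore maximizes throughput among all controllers that use these libraries, although it never observes a queue length. For general libraries the logarithm cannot be avoided. We give two-junction networks with arbitrarily fine finite libraries and load at most $8/9$ whose total queue diverges almost surely for every fixed window length.

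## I. Introduction

Adaptive traffic signal systems adjust the light timing to measured traffic. One of the most widely deployed is SCATS [2], [3]. Its basic measurement is the degree of saturation (DS) of a lane, which is the fraction of its green time that vehicles use. Each junction stores a library of split plans, projects the DS that each plan would have produced, and favors the plan that balances the lanes best [4]. The principle of equal saturation goes back to Webster [5].

Wongpiromsarn, Uthaicharoenpong, Wang, Frazzoli and Wang [1] proposed a backpressure controller, designed for maximum network throughput, and found in simulation that it outperforms SCATS. Their analysis concerns only the winner of this comparison. We ask the same question about the loser: which demands does the selection rule of SCATS stabilize?

There are reasons to expect a poor answer. A saturated lane reports a DS of one whether ten or ten thousand vehicles are waiting. A lane downstream of a bottleneck reports less traffic than its true demand and may lose its green as a result. Moreover, every change of plan alters the measurements of other junctions, and feedback of this kind can destabilize queueing networks [6], [7].

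Existing throughput guarantees rely on richer information. Backpressure and max-pressure controllers, including their cyclic versions, measure queue lengths [1], [8]–[10], as do proportional controllers [11]. The controller of Lämmer and Helbing [12] is designed to be stable whenever a fixed-time plan is, which is the form of guarantee that we seek, but it uses the arrival rates. Pedarsani, Walrand and Zhong [13] learn service allocations from changes in queue length and obtain rate stability. Policies that see only whether queues are empty have been developed for particular single-hop systems [14]. As for equal saturation itself, models of SCATS have been studied by simulation [15], and Smith [16] showed that Webster's rule can lose capacity when drivers change their routes in response to it.

The objective of this paper is to answer the question for fixed turning ratios. We consider a version of the rule that pools measurements over synchronized windows, in a network with unlimited storage and positive minimum greens. We obtain three results.

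1. With sufficiently long windows, the stability region of the rule is, up to its boundary, the set of demands that some fixed choice of library plans can carry. This holds for every topology, phase structure and initial state. Constant windows suffice for traffic of bounded burstiness, and logarithmically growing windows suffice for light-tailed traffic (Theorems 1 and 2).
2. For convex libraries, this region is the capacity region of all controllers that use the libraries. One window schedule then works for every interior demand with light-tailed traffic (Corollary 2).
3. The logarithmic order is sharp over the class of all libraries. In a two-junction network with an arbitrarily fine grid of plans, every fixed window is unstable under random arrivals. So are windows bounded by a small multiple of $\log t$ (Theorem 3).

To our knowledge, the network stability region of this rule has not been determined before. The main step is to extract from the measurements a flow that never decreases as long as the traffic fluctuations in each window are small, however the plans and queues move.

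The next section fixes notation. Section III describes the network model and Section IV the controller. Section V determines the stability region, Section VI proves the instability result, and Section VII concludes.

## II. Preliminaries

Time is slotted, with $t=0,1,\ldots$ An interval $I=[t',t'')$ consists of $|I|=t''-t'$ slots, and we write $X[I]=\sum_{t\in I}X(t)$. For a vector $x$, we let $|x|=\sum_a|x_a|$. Inequalities, minima and positive parts of vectors are componentwise, and a scalar added to a vector is added to each component.

If $R$ is a nonnegative matrix with spectral radius less than one, then $H=(\mathrm{Id}-R)^{-1}=\sum_{j\ge0}R^j$ is nonnegative. Hence
$$z\le Rz+y\quad\Longrightarrow\quad z\le Hy. \tag{1}$$

**Definition 1.** A network with queue vector $Q(t)$ is *stable* if $\sup_t\mathbb E|Q(t)|<\infty$. The *capacity region* $\Lambda$ of a class of controllers is the closure of the set of arrival rate vectors that some controller in the class stabilizes. A controller in the class *maximizes throughput* if it stabilizes every vector in the interior of $\Lambda$.

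This notion of stability implies the stability in the mean used in [8].

## III. The Traffic Signal Control Problem

A road network has $N$ lanes, one for each traffic movement, and $L$ junctions. The lanes are partitioned into sets $\mathcal M_1,\ldots,\mathcal M_L$, and junction $i$ controls $\mathcal M_i$. One slot represents one signal cycle.

We identify a split plan with the vector of mean numbers of vehicles that it allows the lanes to discharge in a slot. The *library* of junction $i$ is a nonempty compact set $\mathcal S_i\subset(0,\infty)^{\mathcal M_i}$, which may be finite. This description accommodates overlapping phases, unequal saturation flows and lost time. Let $\mathcal S=\prod_i\mathcal S_i$, and let $s_{\min}>0$ be the smallest entry of any plan.

In slot $t$, a plan $s(t)\in\mathcal S$ is in force. Lane $a$ is able to discharge $C_a(t)>0$ vehicles, and $A_a(t)\ge0$ vehicles join it from outside or from other lanes. Starting from a given $Q(0)\ge0$, the queues evolve as
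$$D(t)=\min\{Q(t),C(t)\},\qquad Q(t+1)=Q(t)-D(t)+A(t). \tag{2}$$
All $A_a(t)$, $C_a(t)$ and plan entries are bounded by a constant $M$. Lane $a$ is *saturated* in slot $t$ if $D_a(t)=C_a(t)$.

Let $\lambda\ge0$ be the vector of exogenous arrival rates. Let $R_{ab}$ be the fraction of vehicles leaving lane $b$ that join lane $a$. Vehicles eventually leave the network, so $R$ has spectral radius less than one. Define
$$F(v)=\lambda+Rv,\qquad \nu=H\lambda,\qquad h=\sum_{a,b}H_{ab}.$$
Then $\nu=F(\nu)$ is the vector of total demands on the lanes.

The fluctuations of the traffic are $e^A(t)=A(t)-F(D(t))$ and $e^C(t)=C(t)-s(t)$. We measure them on an interval $I$ by
$$\Xi(I)=M+\max_{I'\subseteq I}\ \max_a\ \max\big\{|e^A_a[I']|,\ |e^C_a[I']|\big\},$$
where $I'$ ranges over subintervals.

**Definition 2.** An interval $I$ is *$\delta$-regular* if $\Xi(I)\le\delta|I|$. The traffic has *burstiness at most $\beta$* if $\Xi(I)\le\beta$ for all $I$. It is *light-tailed* if for every $\delta>0$ there are $K_\delta,c_\delta>0$ such that every deterministic interval satisfies
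$$\Pr\{I\text{ is not }\delta\text{-regular}\}\le K_\delta e^{-c_\delta|I|}.$$
These constants must not depend on the controller.

By the Azuma–Hoeffding inequality, the traffic is light-tailed whenever each fluctuation is a bounded martingale difference sequence plus a sequence with bounded interval sums. This covers bounded i.i.d. arrivals, independent turning decisions, i.i.d. variations in saturation flow and bounded travel times.

For $x\ge0$, define the *load*
$$\rho(x)=\max_i\ \min_{s\in\mathcal S_i}\ \max_{a\in\mathcal M_i}\ \frac{x_a}{s_a}.$$
It is monotone and homogeneous, and $\rho(x+\epsilon)\le\rho(x)+\epsilon/s_{\min}$ for $\epsilon\geq0$. We have $\rho(\nu)<1$ exactly when some fixed plan exceeds the demand on every lane.

**Traffic Signal Control Problem:** Determine whether plan selection based on local DS measurements alone stabilizes the network whenever $\rho(\nu)<1$, and how long the measurements must be pooled.

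Throughout Sections III–V, $O(\epsilon)$ denotes a scalar or vector bounded by $\epsilon$ times a constant that depends only on $N$ and $R$. Constants called $K$ may also depend on $\lambda$, $\mathcal S$ and $M$, and may change from line to line.

We record two consequences of (2). If lane $a$ is not saturated in slot $\tau\ge t'$, then $Q_a(\tau+1)=A_a(\tau)\le M$. Therefore
$$D_a[I']\ge Q_a(t')+A_a[I']-M\qquad\text{for }I'=[t',\tau+1). \tag{3}$$
If $I=[t',t'')$ is $\delta$-regular, summing (2) and multiplying by $H$ gives
$$HQ(t'')-HQ(t')=\nu|I|-D[I]+O(\delta|I|). \tag{4}$$

## IV. Saturation-Based Traffic Signal Controller

Time is divided into deterministic windows $I_k=[t_k,t_{k+1})$, with $t_0=0$. Their lengths $T_k$ satisfy
$$T_k\le T_{k+1}\le2T_k.$$
In particular, $t_{k+1}\le3t_k$ for $k\ge1$. A single plan $s^k$ is used throughout $I_k$, and $s^0\in\mathcal S$ is arbitrary.

> **Algorithm 1:** Plan selection at junction $i$ at the end of window $k$.
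>
> **Input:** The current plan and $\mathrm{DS}_a^k=D_a[I_k]/C_a[I_k]$ for $a\in\mathcal M_i$.
>
> **Output:** The plan of junction $i$ for window $k+1$.
>
> 1. Set $u^k_a=s^k_a\,\mathrm{DS}^k_a$ for each $a\in\mathcal M_i$.
> 2. Select $s\in\mathcal S_i$ minimizing $\max_{a\in\mathcal M_i}u^k_a/s_a$, breaking ties arbitrarily.

The ratio $u^k_a/s_a$ is the projected DS of lane $a$ under plan $s$. The algorithm uses no queue lengths, arrival rates, turning ratios or messages. On a $\delta$-regular window,
$$\big|D_a[I_k]-u_a^kT_k\big|=\mathrm{DS}_a^k\,\big|e_a^C[I_k]\big|\le\delta T_k. \tag{5}$$

Algorithm 1 isolates the split selection of SCATS and does not model the whole commercial system. It does not adapt cycle lengths or offsets, and it does not end a green early when a lane empties. It pools the measurements of a window instead of counting votes cast in individual cycles. It also assumes that DS is measured exactly.

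The basic property of the algorithm is that it never takes away capacity that was used.

**Lemma 1.** We always have $u^k\le s^k$ and $u^k\le s^{k+1}$. If $\rho(\nu)<1$ and $\eta=(1-\rho(\nu))s_{\min}/3$, then
$$u^k\le\nu+\eta\quad\Longrightarrow\quad s^{k+1}\ge u^k+2\eta. \tag{6}$$

*Proof.* Since DS is at most one, $u^k\le s^k$, and so $\rho(u^k)\le1$. The selected plan satisfies $u^k\le\rho(u^k)s^{k+1}$. Hence
$$s^{k+1}-u^k\ge(1-\rho(u^k))s_{\min}\ge0.$$
If $u^k\le\nu+\eta$, the middle expression is at least $(1-\rho(\nu))s_{\min}-\eta=2\eta$. ∎

## V. Controller Performance Evaluation

We begin with the standard outer bound on the capacity region.

**Lemma 2.** Suppose the traffic is light-tailed and some controller with plans in $\mathcal S$ stabilizes the network. Then $\nu\le s$ for some $s$ in the convex hull of $\mathcal S$.

*Proof.* Almost surely, $\Xi([0,t))/t\to0$ by the Borel–Cantelli lemma, and $Q(t)/t\to0$ along a subsequence by Fatou's lemma. Along this subsequence, (4) shows that the time average of $D$ tends to $\nu$. Since $D\le C=s+e^C$, any limit point of the corresponding time averages of $s$ dominates $\nu$. ∎

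Call $v$ a *subflow* if $0\le v\le F(v)$. By (1), every subflow satisfies $v\le\nu$. The next lemma says that a subflow is carried whenever the plans have room for it. It is a version of the usual comparison argument for networks with fixed service rates (cf. [17]).

**Lemma 3.** Let $I$ be $\delta$-regular, and let $v$ be a subflow with $s(t)\ge v$ on $I$. Then every subinterval $I'$ satisfies
$$D[I']\ge v|I'|-O(\delta|I|),\qquad A[I']\ge F(v)|I'|-O(\delta|I|).$$

*Proof.* Let $z_a\ge0$ be the maximum of $v_a|I'|-D_a[I']$ over all subintervals, including the empty one. Fix $a$ and $I'$. Split $I'$ into $I^-$ and $I^+$ just after the last slot in which $a$ is not saturated, with $I^-$ empty if there is no such slot. By (3),
$$D_a[I^-]\ge\lambda_a|I^-|+(RD[I^-])_a-\Xi(I)\ge v_a|I^-|-(Rz)_a-\Xi(I).$$
Also, $D_a[I^+]=C_a[I^+]\ge v_a|I^+|-\Xi(I)$. Thus $z\le Rz+2\Xi(I)$, and (1) gives the first bound. The second follows from $A=F(D)+e^A$. ∎

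Applied to one window after another, Lemma 3 would permit a loss of $O(\delta)$ each time. These losses do not accumulate. A lane whose capacity falls below its inflow builds a queue, and the queue keeps its DS exactly equal to one.

**Lemma 4.** Let $\theta>0$, and let $\delta/\theta$ be sufficiently small in terms of $N$ and $R$. Suppose $I_k$ and $I_{k+1}$ are $\delta$-regular, and let $v\le u^k$ be a subflow. Then
$$u^{k+1}\ge\min\{s^{k+1},F(v)\}-O(\delta), \tag{7}$$
$$u^{k+1}\ge\min\{u^k,F(v)-\theta\}. \tag{8}$$

*Proof.* By Lemma 1, both $s^k$ and $s^{k+1}$ dominate $v$, so Lemma 3 applies to both windows. Fix a lane $a$, put $f=F_a(v)$, and let $Y=C_a[I_{k+1}]-D_a[I_{k+1}]$ be its unused capacity.

If $Y>0$, apply (3) from $t_{k+1}$ to the last unsaturated slot of the window. Together with Lemma 3, this gives
$$Y\le(s_a^{k+1}-f)^+T_{k+1}-Q_a(t_{k+1})+O(\delta T_{k+1}), \tag{9}$$
and (7) follows from (5). If $Y=0$, then $u_a^{k+1}=s_a^{k+1}$ and (7) is immediate.

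If $s_a^{k+1}\ge f-\theta/2$, then (7) implies (8) for this lane. Otherwise $u_a^k\le s_a^{k+1}<f-\theta/2$, so
$$Q_a(t_{k+1})\ge A_a[I_k]-D_a[I_k]\ge(\theta/2-O(\delta))T_k.$$
Since $T_{k+1}\le2T_k$, the right side of (9) is negative. Hence $Y=0$ and $u_a^{k+1}=s_a^{k+1}\ge u_a^k$. ∎

Given $\theta$, consider the vectors $v$ with $0\le v\le\min\{u^k,(F(v)-\theta)^+\}$. They form a nonempty compact set that is closed under componentwise maxima. We call its greatest element $v^k$ the *secured flow*. It is a subflow, and by maximality and the monotonicity of $F$,
$$v^k=\min\{u^k,(F(v^k)-\theta)^+\}. \tag{10}$$

**Corollary 1.** Let $\delta$ and $\theta$ be as in Lemma 4. If $I_k$ and $I_{k+1}$ are $\delta$-regular, then $v^{k+1}\ge v^k$.

*Proof.* By (8), (10) and $u^{k+1}\ge0$, we have $u^{k+1}\ge v^k$. Thus $v^k$ belongs to the set whose greatest element is $v^{k+1}$. ∎

Corollary 1 holds at any load. From here to the end of the proof of Theorem 1, assume $\rho(\nu)<1$. Take $\eta$ from Lemma 1 and set
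$$c_0=\frac{\eta^2}{8hM}\le\frac{\eta}{8}.$$
Fix $\theta$ as a sufficiently small multiple of $c_0$, and then $\delta$ as a sufficiently small multiple of $\theta$. We next show that the secured flow rises to nearly the whole demand.

**Lemma 5.** Suppose all windows $k\ge k_0$ are $\delta$-regular, where $k_0\ge1$. Then there is $k_1\ge k_0$ with $t_{k_1}\le K(t_{k_0}+|Q(0)|)$ such that $u^k\ge\nu-2h\theta$ for all $k\ge k_1$.

*Proof.* Consider $m\ge k_0$, write $v=v^m$, and let
$$B=\{a:F_a(v)-v_a>2\theta\}.$$
If $B$ is empty, then $\nu-v=H(F(v)-v)\le2h\theta$. By Corollary 1, we can take $k_1=m$.

Otherwise, let $m'$ be the first index for which $\ell=t_{m'}-t_m\ge(|Q(t_m)|+1)/\theta$. We claim that
$$|v^{m'}|>|v^m|+\theta. \tag{11}$$
Suppose not. Then $v\le v^k\le v+\theta$ for $m\le k\le m'$. For $a\in B$ this gives $v_a^k<F_a(v^k)-\theta$, so (10) yields
$$u_a^k=v_a^k\le v_a+\theta\qquad(a\in B,\ m\le k\le m'). \tag{12}$$

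Let
$$w=\frac1\ell\sum_{k=m}^{m'-1}T_k(u^k-v),$$
in which every term is nonnegative. Departures during $[t_m,t_{m'})$ are at most the initial queue plus the arrivals. By regularity and (5),
$$v+w\le F(v+w)+\theta+O(\delta).$$
Hence $w_a\le(Rw)_a+3\theta+O(\delta)$ for $a\notin B$. For $a\in B$, we have $w_a\le\theta$ by (12). Therefore $w\le Rw+O(\theta)$, and (1) gives $|w|=O(\theta)\le\eta$.

Because its terms are nonnegative, $|w|$ is a weighted average of the numbers $|u^k-v|$. Some $k\in[m,m')$ therefore has $u^k\le v+\eta\le\nu+\eta$. By (6), $s^{k+1}\ge v+2\eta$. For $a\in B$, inequality (7) now gives
$$u_a^{k+1}\ge v_a+2\theta-O(\delta)>v_a+\theta.$$
This contradicts (12) and proves (11).

Start at $m=k_0$ and repeatedly replace $m$ by $m'$. Since $v^k\le\nu$, the set $B$ is empty after at most $|\nu|/\theta$ steps. At each step,
$$|Q(t_m)|\le|Q(0)|+NMt_m,\qquad t_{m'}\le3\big(t_m+(|Q(t_m)|+1)/\theta\big).$$
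So each step multiplies $t_m+|Q(0)|$ by at most a constant. ∎

It remains to remove the accumulated queues. Let $W(t)=|HQ(t)|$, so that
$$|Q(t)|\le W(t)\le h\max_aQ_a(t)\le h(|Q(0)|+Mt). \tag{13}$$
Call a plan $s$ *ample* if $s\ge\nu+\eta$.

**Lemma 6.** If $I=[t',t'')$ is $\delta$-regular and all plans used in it are ample, then
$$W(t'')\le\max\{\eta|I|/2,\ W(t')-c_0|I|\}.$$

*Proof.* Put $\ell=|I|$ and suppose $W(t'')>\eta\ell/2$. Then some lane has $Q_a(t'')>\eta\ell/(2h)$. During the last $\lfloor\eta\ell/(4hM)\rfloor$ slots of $I$, its queue exceeds $\eta\ell/(4h)\ge\delta\ell\ge M$, so it is saturated.

Apply Lemma 3 with $v=\nu$ to the earlier slots, and use ampleness in the final ones. This gives
$$D_a[I]\ge\nu_a\ell+2c_0\ell-O(\delta\ell).$$
Every other lane has $D_b[I]\ge\nu_b\ell-O(\delta\ell)$, again by Lemma 3. Summing the components of (4) completes the proof. ∎

Call window $k$ *settled* if $s^k$ is ample and $W(t_k)\le3\eta T_k/4$.

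**Lemma 7.** A settled $\delta$-regular window is followed by a settled window. Moreover, if all windows $k\ge k_0$ are $\delta$-regular, where $k_0\geq1$, then every plan used after time $K(t_{k_0}+|Q(0)|)$ is ample.

*Proof.* Call window $k$ *calm* if $u^k\le\nu+\eta$. On a regular window, (4) and (5) give
$$HQ(t_{k+1})-HQ(t_k)=(\nu-u^k+O(\delta))T_k. \tag{14}$$
Since $HQ(t_{k+1})\ge0$, a regular window with $W(t_k)\le3\eta T_k/4$ is calm. If it is settled, Lemma 3 also gives $u^k\ge\nu-\eta$, so $s^{k+1}$ is ample by (6). Lemma 6 gives $W(t_{k+1})\le3\eta T_{k+1}/4$. This proves the first statement.

For the second, let $k\ge k_1$, with $k_1$ from Lemma 5. If window $k$ is not calm, (14) shows that $W$ decreases by at least $(\eta-O(\theta))T_k\ge c_0T_k$.

If window $k$ is calm, then $W$ increases by at most $O(\theta)T_k\le c_0T_k/2$, and $s^{k+1}$ is ample by (6). Applying Lemma 6 to window $k+1$, we find that either
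$$W(t_{k+2})\le W(t_k)-c_0(T_k+T_{k+1})/4$$
or
$$W(t_{k+2})\le\eta T_{k+2}/2. \tag{15}$$

Proceed from $k_1$ in steps of one or two windows accordingly. Since $W\ge0$, alternative (15) occurs for some $k$ with $t_k\le t_{k_1}+4W(t_{k_1})/c_0$. Window $k+2$ is then calm. Hence $s^{k+3}$ is ample and $W(t_{k+3})\le(\eta+c_0)T_{k+2}/2$. So window $k+3$ is settled, and so are all later windows. The time bound follows from $t_{k+3}\le27t_k$, Lemma 5 and (13). ∎

We can now state the main result.

**Theorem 1.** Suppose $\rho(\nu)<1$. For any initial queues and plans, Algorithm 1 has the following properties.

(a) There is $K=K(R,\lambda,\mathcal S,M)$ such that, if the traffic has burstiness at most $\beta$ and the windows have constant length $T\ge K\beta$, then
$$|Q(t)|\le K\beta\qquad\text{for all }t\ge K(T+|Q(0)|).$$

(b) If the traffic is light-tailed, there is $c<\infty$ such that the network is stable whenever
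$$\liminf_{k\to\infty}\frac{T_k}{\log t_k}\ge c.$$
In that case, almost surely all but finitely many plans are ample. The constant $c$ depends only on $R,\lambda,\mathcal S,M$ and the constants of Definition 2.

*Proof.* (a) Let $\ell=\lceil\beta/\delta\rceil$ and $T\ge\ell$. Every interval of length at least $\ell$ is $\delta$-regular. By Lemma 7, all plans are ample from a time $t^*\le K(T+|Q(0)|)$ onward. For $t\ge t^*$, choose $t'\in[t^*,t^*+\ell)$ such that $\ell$ divides $t-t'$. Iterating Lemma 6 gives
$$W(t)\le\max\{\eta\ell/2,\ W(t')-c_0(t-t')\}.$$
The claim follows from (13) and $\beta\ge M$, after enlarging $K$.

(b) Take $c=5/c_\delta$. For large $k$, window $k$ fails to be $\delta$-regular with probability at most $K_\delta t_k^{-4}$. The Borel–Cantelli lemma and Lemma 7 give the statement about plans.

For stability, let $t$ be large, and let $K'$ denote constants independent of $t$ and $\ell$. Let $E_t$ be the event that every window with $t_k\ge\sqrt t$ is $\delta$-regular. Then $\Pr(E_t^c)\le K't^{-3/2}$. On $E_t$, Lemma 7 shows that all plans are ample from a deterministic time $t^*\le K'\sqrt t$ onward.

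Fix an integer $\ell$ with $\eta/(2c_0)\le\ell\le\sqrt t$. Going backward from $t$, lay down consecutive intervals of lengths $\ell,\ell+1,\ldots$ for as long as they fit in $[t^*,t)$. The earliest begins at some $t'\le K'\sqrt t$. If $E_t$ holds and all these intervals are $\delta$-regular, Lemma 6 gives
$$W(t)\le\max\Big\{\max_{j\ge0}\big[\eta(\ell+j)/2-c_0j\ell\big],\ W(t')-c_0(t-t')\Big\}=\eta\ell/2,$$
because the last term is negative by (13). Consequently,
$$\Pr\{W(t)>\eta\ell/2,\ E_t\}\le\sum_{j\ge0}K_\delta e^{-c_\delta(\ell+j)}\le K'e^{-c_\delta\ell}.$$
Summing over $\ell$, and using $W(t)\le K't$ for the remaining cases, we obtain
$$\mathbb EW(t)\le K'+K't\big(t^{-3/2}+e^{-c_\delta\lfloor\sqrt t\rfloor}\big),$$
which is bounded in $t$. ∎

A finite library may be able to carry a demand only by alternating between plans. With long windows, Algorithm 1 does not exploit this possibility.

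**Theorem 2.** Suppose $\rho(\nu)>1$. Under the traffic and window assumptions of either part of Theorem 1, with suitable constants, almost surely some lane satisfies $\liminf_kQ_a(t_k)/t_k>0$.

*Proof.* Choose $\theta$ with $2h\theta<(\rho(\nu)-1)s_{\min}$, and let $\delta/\theta$ be sufficiently small. As above, almost surely all late windows are $\delta$-regular. By Corollary 1, $v^k$ converges to some $v$. We have $\rho(v)\le1$ because $v^k\le s^k$.

If $F(v)-v\le2\theta$, then $\nu\le v+2h\theta$ and $\rho(\nu)\le1+2h\theta/s_{\min}$, a contradiction. So some lane has $F_a(v^k)-v_a^k>2\theta$ for all large $k$. By (10), $u_a^k=v_a^k$. By Lemma 3 and (5), its queue grows by at least $(2\theta-O(\delta))T_k\ge\theta T_k$ in each such window. ∎

**Corollary 2.** Suppose the libraries are convex and the traffic is light-tailed. The capacity region of the controllers that select a plan from $\mathcal S$ in each slot is
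$$\Lambda=\{\lambda\ge0:\rho(H\lambda)\le1\}.$$
Algorithm 1 maximizes throughput whenever $T_k/\log t_k\to\infty$, for example with $T_k=\lceil\log^2(k+3)\rceil$.

*Proof.* Combine Lemma 2, Theorem 1(b) and the homogeneity of $\rho$. ∎

The corollary applies, in particular, to the library of all splits with a given cycle length, lost time and positive minimum greens, when capacity is linear in green time. Under these constraints, knowledge of all queues and turning ratios does not enlarge the capacity region.

## VI. Instability Results

We now show that the logarithmic order in Theorem 1(b) cannot be reduced. The layout and the alternating starvation are those of Kumar and Seidman [6] and Rybko and Stolyar [7]. Here the starvation is triggered by rare gaps in the arrivals.

Fix an even integer $n\ge20$. Each junction $i\in\{1,2\}$ has an entry lane $e_i$ and an exit lane $x_i$. Vehicles enter at $e_i$, proceed to $x_{3-i}$ and then leave. The numbers arriving at the entry lanes in each slot are independent $\mathrm{Binomial}(n,4/5)$ variables.

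A cycle contains $n$ units of green. Plan $g\in\{1,\ldots,n-1\}$ gives $g$ units to the entry lane and the rest to the exit lane, with capacities
$$C_e=gn/2,\qquad C_x=n-g.$$
The library is thus the full grid of positive splits with spacing $1/n$, and the entry lane has $n/2$ times the saturation flow of the exit lane. The traffic is light-tailed, and plan 2 shows that
$$\rho(\nu)\le\frac{4n}{5(n-2)}\le\frac89.$$
Under plan 1, however, the entry lane is overloaded.

In this section, constants in $O(\cdot)$ depend only on $n$. Algorithm 1 has three simple properties here.

- **(P1)** A lane that is saturated throughout a window loses no green at the next selection. This is Lemma 1.
- **(P2)** If, in addition, the junction uses fewer than $n-1$ units per slot on average, that lane gains green. Indeed, transferring one unit to it gives a library plan with projected maximum DS below one, whereas the current plan has value one.
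- **(P3)** If the exit lane is saturated throughout a window and the entry lane discharges nothing, plan 1 is selected.

Define the *workload* of a junction as $w=2Q_e/n+Q_x$. The work that it does in a slot is $2D_e/n+D_x$, the number of green units used.

**Lemma 8.** Suppose all windows meeting $I$ have length at most $\bar T$, and let $\ell=n^2\bar T$. If $w\ge2n\ell$ throughout $I$, the junction does at least $(n-2)(|I|-\ell)$ work during $I$.

*Proof.* Cut $I$ into blocks of $\ell$ slots and discard the remainder. At the start of a block, one lane holds at least $n\ell$ units of work, so it stays saturated throughout the block. By (P1) and (P2), at most $n-2$ complete windows in the block use fewer than $n-1$ units per slot. Discarding these and the two incomplete windows leaves work at least $(n-1)(\ell-n\bar T)\ge(n-2)\ell$. ∎

Let $V_i=Q_{e_i}+Q_{x_{3-i}}$ be the number of vehicles traveling in direction $i$. The next lemma shows that a backlog in one direction produces a larger backlog in the other.

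**Lemma 9.** The following holds for all $X$ that are sufficiently large in terms of $n$. Suppose that at some time $V_1=X$ and $V_2\le X^{3/4}$. Suppose also that all windows meeting the next $X$ slots have length at most $\bar T=\lfloor(\log X)/(9n)\rfloor$. Then, conditionally on the past and with probability at least $1-1/X$, the network reaches within $X$ slots a state with
$$V_2\ge1.4X,\qquad V_1\le X^{3/4},$$
and $|Q|\ge X/2$ until then. The same holds with the directions exchanged.

*Proof.* Measure time from the given instant. Consider two events concerning the next $X$ slots.

1. On every interval, the number of arrivals at each entry lane is within $X^{2/3}$ of its mean.
2. Every interval of at least $X^{3/4}$ slots contains $2\bar T+1$ consecutive slots without arrivals at $e_2$.

By Hoeffding's inequality, the first fails with probability at most $4X^2\exp(-2X^{1/3}/n^2)$. A given run of $2\bar T+1$ slots has no arrivals with probability $5^{-n(2\bar T+1)}\ge X^{-1/2}$. So the second fails with probability at most
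$$X\exp\big(-X^{-1/2}\lfloor X^{3/4}/(2\bar T+1)\rfloor\big).$$
For large $X$, the two bounds sum to less than $1/X$. Assume that both events hold.

*Step 1: lane $x_2$ saturates.* We claim that
$$Q_{x_2}(t)\ge t-O(X^{3/4})\qquad\text{for }t\le X/(2n^2).$$
This is clear if $Q_{x_2}(0)\ge X/2$. Otherwise $Q_{e_1}\ge X/4$ throughout this period, and Lemma 8 applies to junction 1. By time $t$, lane $x_1$ has discharged at most $4nt/5+O(X^{3/4})$ vehicles. Lane $e_1$ has therefore discharged at least
$$\frac n2\Big(n-2-\frac{4n}5\Big)t-O(X^{3/4})\ge nt-O(X^{3/4}).$$
Lane $x_2$ discharges at most $n-1$ vehicles per slot, which proves the claim.

Hence there is a window boundary $\sigma_1=O(X^{3/4})$ such that $Q_{x_2}\ge n$ from $\sigma_1$ to $X/(2n^2)$. Let $\tau$ be the first time after $\sigma_1$ at which $Q_{x_2}<n$, or $X$ if that is earlier. Then $\tau\ge X/(2n^2)$, and $x_2$ is saturated on $[\sigma_1,\tau)$.

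*Step 2: junction 2 locks into plan 1.* By (P1), its plan number cannot increase on $[\sigma_1,\tau)$. While that number is at least 2, the capacity of $e_2$ is at least $n$. The queue at $e_2$ is $O(X^{3/4})$ at time $\sigma_1$, so it falls to at most $n$ within $O(X^{3/4})$ slots. From then on, it equals the number of arrivals in the previous slot.

The second event now provides, within $O(X^{3/4})$ further slots, a complete window in which $e_2$ discharges nothing. By (P3), plan 1 is in force by a time $\sigma_2=O(X^{3/4})$. By (P1), it remains in force on $[\sigma_2,\tau)$.

*Step 3: the backlog changes direction.* Put $\Delta=n/5-1\ge3$. On $[\sigma_2,\tau)$, lane $x_2$ discharges $n-1$ vehicles per slot and lane $e_2$ at most $n/2$. Thus, for $t\le\tau$,
$$V_1(t)=X-\Delta t+O(X^{3/4}),\qquad V_2(t)\ge\frac{3n}{10}\,t-O(X^{3/4}). \tag{16}$$
These relations give $|Q(t)|\ge X/2$. Since $V_1\ge0$, they also give $\tau<X$, and so $Q_{x_2}(\tau)<n$.

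On every subinterval $I$ of $[\sigma_2,\tau)$, junction 1 receives at most $(8/5+n/2)|I|+X^{2/3}$ work. Moreover, $n-2-(8/5+n/2)\ge6$. If its workload stayed at or above the threshold $2n\ell$ of Lemma 8 throughout $[\sigma_2,\tau)$, we would obtain
$$Q_{e_1}(\tau)\le X-3n\tau+O(X^{3/4}).$$
Together with (16), this would give $(3n-\Delta)\tau=O(X^{3/4})$, contradicting $\tau\ge X/(2n^2)$.

The workload is therefore below $2n\ell=O(\log X)$ at some time in this interval. Applying Lemma 8 after the last such time gives $Q_{e_1}(\tau)=O(X^{2/3})$. Hence $V_1(\tau)\le X^{3/4}$, and (16) gives $\tau=X/\Delta+O(X^{3/4})$. Since $3n/(10\Delta)>1.5$, we conclude that $V_2(\tau)\ge1.4X$. ∎

**Theorem 3.** Consider Algorithm 1 on the above network, with any even $n\ge20$ and any initial queues and plans.

(a) If $\limsup_kT_k/\log t_k\le1/(10n)$, then with positive probability $|Q(t)|\ge t/8$ for all large $t$. In particular, the network is not stable.

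(b) If the windows have any constant length, then $|Q(t)|\to\infty$ almost surely.

*Proof.* (a) With positive probability, each of the first $m$ slots brings $n$ vehicles to $e_1$ and none to $e_2$. Then $V_1$ increases by at least one per slot, while $V_2$ does not increase. For large $m$, at time $\tau_0=m$ we have $V_1=X_0\ge m$ and $V_2\le X_0^{3/4}$.

Apply Lemma 9 repeatedly, each time stopping when its target state is first reached. As long as the applications succeed, they produce times $\tau_j$ and backlogs $X_j$ with
$$X_{j+1}\ge1.4X_j,\qquad \tau_{j+1}\le\tau_j+X_j.$$
By induction, $\tau_j\le3X_j$. The windows relevant to application $j$ thus begin before time $4X_j$, so they satisfy the length condition of Lemma 9 when $m$ is large.

The conditional probability of any failure is at most $\sum_j1/(1.4^jm)<1/2$. If there is none, then $|Q(t)|\ge X_j/2\ge t/8$ on every interval $[\tau_j,\tau_{j+1}]$.

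(b) With constant windows, the length condition of Lemma 9 does not involve the starting time. The construction in (a) therefore shows that, for each $q$, there is $p_q>0$ such that
$$\Pr\{|Q|\to\infty\mid\text{history up to }t\}\ge p_q\qquad\text{whenever }|Q(t)|\le q.$$
By Lévy's zero–one law, this conditional probability tends to zero almost surely on the event that $|Q|$ does not tend to infinity. On that event, however, $|Q(t)|\le q$ infinitely often for some integer $q$. The event therefore has probability zero. ∎

If the binomial arrivals are replaced by their means, Theorem 1(a) shows that the same network is stable for every sufficiently long constant window. For such windows, the instability is caused by randomness alone.

It can also take a long time to appear. Starting from empty queues and an ample plan, Lemma 7 shows that the plans remain ample for $m$ windows with probability at least $1-mK_\delta e^{-c_\delta T}$. A simulation of moderate length may therefore miss it.

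## VII. Conclusions and Future Work

We studied split plan selection by degree of saturation in networks with fixed turning ratios, unlimited storage and positive minimum greens. With sufficiently long synchronized windows, the rule stabilizes every demand that a fixed library plan can carry with spare capacity. For convex libraries and light-tailed traffic, windows growing faster than $\log t$ give maximum throughput within those libraries. The rule works because it never removes green that is being used. With a finite library and a fixed window, the same property can hold a plan chosen during one unusual gap in force until a long queue has cleared.

These results concern throughput and do not contradict the queue length comparisons of [1]. In particular, our bound on the settling time is exponential in $|\nu|/\theta$, and we do not know its true order. We also leave open whether, for a convex library and a given interior demand, a sufficiently long fixed window is stable under random traffic. Other extensions include asynchronous windows, early termination of greens, finite storage and vehicles that follow prescribed routes.
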